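# Achieving Any Mergeable Privacy Criterion via Clustering with Few Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of personal records can be anonymized by clustering the records and publishing a summary of each cluster. Constant-factor approximations are known when each cluster only has to be large. Criteria that protect the sensitive attribute, such as entropy $l$-diversity and $t$-closeness, also constrain what a cluster contains. We give one algorithm for every criterion on the histogram of sensitive values that is preserved when clusters are merged. For $n$ records with $d$ sensitive values, it meets the criterion exactly, omits at most $\epsilon n$ more records than the optimum is allowed to, and has maximum radius $O(\log(2d)/\epsilon)$ times the optimum. It takes time $n^{O(d)}\,\mathrm{poly}(1/\epsilon)$ given a membership test. The time is polynomial in $d$ as well for entropy $l$-diversity and for $t$-closeness under the equal or ordered distance.

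For all sufficiently large $d$ and small $\epsilon$, some mergeable criterion makes this ratio optimal up to a constant factor, unless P = NP. A ratio of $\Omega(1/\epsilon)$ is necessary even for $t$-closeness on 61 ordered values. For the cellular objective, a randomized $n^{O(d)}\,\mathrm{poly}(1/\epsilon)$-time algorithm with the same omissions achieves ratio $O(\log(2/\epsilon)\log(2d/\epsilon))$. For small fixed $\epsilon$, this is optimal in the same sense.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Privacy, Diversity, Closeness, Clustering, Outliers, Approximation Algorithms

## 1. INTRODUCTION

A hospital that releases its records must keep them useful without revealing any patient's diagnosis. Deleting names is not enough, since quasi-identifiers such as age and location can be matched against public data. Aggarwal et al. [1] proposed to view the quasi-identifiers as points in a metric space and to form clusters of at least $r$ points. Only the center, the radius and the sensitive values of each cluster are released. They gave constant-factor approximations for the maximum radius ($r$-Gather) and for the sum of size times radius ($r$-Cellular Clustering). They also allowed a fraction of the records to be left out.

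A large cluster can still reveal a diagnosis if all its members share it. In Figure 1(a), the first two records form such a cluster for $r=2$. Stronger criteria therefore restrict the sensitive values within a cluster. *Entropy $l$-diversity* [15] requires their distribution to have entropy at least $\log l$. *$t$-Closeness* [13] requires it to be within earth mover's distance $t$ of the distribution in the whole input table. Work on fair clustering confines the frequency of each value to a given range [3, 4].

| Age | 30 | 31 | 33 | 34 | 60 | 61 | 95 |
|---|---|---|---|---|---|---|---|
| Disease | Asthma | Asthma | Ulcer | Ulcer | Asthma | Ulcer | Gout |

(a) Input records

| Center | Radius | Diseases |
|---|---|---|
| 31 | 3 | Asthma, Asthma, Ulcer, Ulcer |
| 60 | 1 | Asthma, Ulcer |

(b) A release that omits one record

**Figure 1: No disease may exceed half of a cluster. Keeping the last record would force radius 34.**

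It is remarked in [1] that notions like $l$-diversity can be applied to the clustering formulation. This leaves open whether the approximation guarantees survive. We answer the question for all these criteria at once, using one property that they share: the union of two disjoint acceptable clusters is acceptable. Such criteria are called *mergeable* [9].

If every record must be published, the guarantees fail, since the maximum radius under $t$-closeness is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$. They return once the algorithm may omit $\epsilon n$ extra records. Let $d$ be the number of sensitive values.

* **Maximum radius.** Every mergeable criterion admits ratio $O(\log(2d)/\epsilon)$, in polynomial time for fixed $d$ given a membership test (Theorem 2.12). The ratio does not depend on $n$ or on the privacy parameters, and every published cluster meets the criterion exactly. For several standard criteria, the time is polynomial for unbounded $d$ (Corollary 2.13).
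* **Optimality.** For large $d$ and small $\epsilon$, some mergeable criterion requires ratio $\Omega((\log d)/\epsilon)$ unless P = NP (Theorem 2.2). For $t$-closeness on 61 ordered values, $\Omega(1/\epsilon)$ is required (Theorem 2.4).
* **Cellular cost.** For fixed $d$, a randomized polynomial-time algorithm achieves ratio $O(\log(2/\epsilon)\log(2d/\epsilon))$ (Theorem 3.4). For large $d$ and small $\epsilon$, some mergeable criterion makes ratio $c\log d$ NP-hard, where $c>0$ is a constant (Theorem 3.5).

Both algorithms distinguish two kinds of regions. Where balls grow slowly, a ball can be cut out at little loss and solved alone. Where balls grow quickly, cutting is expensive, but each cluster is small compared with its surroundings. There we round a fractional solution. A histogram has only $d$ coordinates, so rounding spoils only about $d$ choices per region. Growth by a factor of about $d$ pays for them, which is the source of the term $\log d$.

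**Comparison with earlier work.** Constant factors for the maximum radius are known for particular criteria. These include clusters of at least $l$ records with pairwise distinct values [12], a lower bound on the count of each value [17], and exact proportions [4, 17]. Arutyunova et al. [2] use outliers to attain exact proportions. For frequency ranges, the algorithms of [3, 4] violate the constraints additively. Mergeable constraints in general are treated in [6, 9] for the sum of radii, in time exponential in the number of clusters. In anonymization that number can be linear in $n$.

For $t$-closeness there are hardness results in the suppression model [14] and clustering heuristics [18]. We know of no earlier polynomial-time ratio independent of $n$ for exact entropy $l$-diversity or $t$-closeness in general metrics. The closest general result is by Dai, Makarychev and Vakilian [8], and we discuss it in Section 3.

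Our tools are classical. Ball carving, as used for packing problems by Ghaffari, Kuhn and Maus [11], would by itself give ratio $O((\log n)/\epsilon)$. We replace $n$ by $d$ using the Shapley–Folkman lemma [19] and the uncrossing step of Svitkina and Tardos [20].

Section 2 gives the lower and upper bounds for the maximum radius. Section 3 treats the cellular cost, and Section 4 concludes.

## 2. $M$-GATHER CLUSTERING

The input is a set $X$ of $n$ points with a metric $\mathrm{dist}$, in which distinct points may be at distance zero. Each point has one of $d$ *colors*, its sensitive value. The *histogram* $h(S)\in\mathbb N^d$ of a set $S$ counts its points of each color. We write $|h|$ for the sum of the entries of $h$.

The radius of $S$ is $\mathrm{rad}(S)=\min_{c\in X}\max_{x\in S}\mathrm{dist}(c,x)$, so $\mathrm{rad}(S)\le\mathrm{diam}(S)\le2\,\mathrm{rad}(S)$. Allowing centers outside $X$ changes our ratios by a factor of at most 2.

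**Definition 2.1.** *A* criterion *is a set $M\subseteq\mathbb N^d$. It is* mergeable *if it contains $0$ and is closed under addition. A set $S$ is* safe *if $h(S)\in M$. A* clustering *is a family of disjoint safe sets, and the points that it does not cover are its* outliers.

A requirement that $h/|h|$ lie in a convex set, for $h\ne0$, is mergeable. This covers entropy $l$-diversity, $t$-closeness and frequency ranges. A minimum size is mergeable, and so is any intersection of mergeable criteria. We assume throughout that $M$ is mergeable and that membership in $M$ can be tested in time $n^{O(d)}$.

**Definition 2.2.** *Given $z\ge0$, the $M$-Gather problem is to find a clustering with at most $z$ outliers that minimizes the maximum radius. We assume that such a clustering exists. A $(\rho,\epsilon)$-approximation, for $0<\epsilon\le1$, is a clustering with at most $z+\epsilon n$ outliers whose cost is at most $\rho$ times this optimum.*

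### 2.1 Lower Bound

We reduce from 3-Dimensional Matching. An instance has three classes of $q$ elements each, and a set of triples that have one element from each class. Petrank [16] showed that the following is NP-hard for some constants $b\ge3$ and $\gamma>0$. Given an instance with every element in at least one and at most $b$ triples, distinguish between

* **Yes:** there are $q$ disjoint triples;
* **No:** every family of disjoint triples has size at most $(1-\gamma)q$.

Let $H$ be the incidence graph of elements and triples, and let $\ell\ge1$. Replace each edge of $H$ by a path with $2\ell$ inner vertices, called a *wire*. Put a point on each inner vertex. Also put a point, called a *token*, on each element. Use shortest-path distances, with different components very far apart. There are at most $3q+6b\ell q\le7b\ell q$ points.

In the Yes case, a perfect matching gives a *canonical partition* into sets of diameter at most 2. For each triple of the matching, the three wire points next to it form a set. Each token is paired with the first point on the wire toward its matching triple. The remaining points of each wire are paired consecutively.

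**A hard criterion.** Fix $s\ge1$ and let $\Lambda=b^{s+3}$. Greedily label the vertices of $H$ from $\{1,\dots,\Lambda\}$ so that distinct vertices within $s+2$ edges of each other get different labels. A token on an element labeled $\alpha$ gets color $(\alpha)$. The points of a wire from that element to a triple labeled $\tau$ get color $(\alpha,\tau)$. There are at most $2\Lambda^2$ colors.

Let $M$ consist of all sums of histograms of the following kinds:

1. two points of color $(\alpha,\tau)$;
2. one point of color $(\alpha)$ and one of color $(\alpha,\tau)$;
3. three points of colors $(\alpha_1,\tau),(\alpha_2,\tau),(\alpha_3,\tau)$, with the $\alpha_i$ distinct.

This criterion is mergeable and does not depend on the instance. Membership can be tested by dynamic programming over histograms. All sets of the canonical partition are safe.

**Lemma 2.1.** *In the No case, a clustering whose diameters are at most $s(2\ell+1)$ has at least $\gamma q$ outliers.*

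*Proof.* Split each cluster into sets of the three kinds. Within one set, the elements involved are within $s+2$ edges of each other in $H$, and so are the triples. Equal labels therefore mean equal vertices. So a set of kind 1 lies on one wire. A set of kind 2 joins a token to one of its own wires. A set of kind 3 takes one point from each wire of one triple.

For the wire from element $a$ to triple $e$, let $u_{ae}$ count the sets of kind 2 that meet it. Then $\sum_e u_{ae}\le1$. Let $v_e$ count the sets of kind 3 at $e$. A wire has an even number of points, so $u_{ae}\equiv v_e\pmod2$ if it contains no outlier.

Call $e$ *good* if $v_e$ is odd and its wires contain no outlier. A good triple has $u_{ae}=1$ for all three of its elements, so good triples are disjoint. If the token of $a$ is covered, then $u_{ae}=1$ for some $e$, and this $e$ is good unless its wires contain an outlier. With $z'$ outliers, the good triples thus miss at most $3z'$ elements. Hence $q-z'\le(1-\gamma)q$. □

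Given $d$, take the largest $s$ with $2b^{2s+6}\le d$. Given $\epsilon\le\gamma/(8b)$, take $\ell=\lfloor\gamma/(8b\epsilon)\rfloor$, so that $\epsilon n<\gamma q$. A Yes instance has radius at most 2 with no outliers. A No instance needs radius greater than $s\ell$ even with $\epsilon n$ outliers. This proves the following.

**Theorem 2.2.** *There are constants $c,\epsilon_0,d_0>0$ such that, for every $d\ge d_0$, some mergeable criterion $M$ on $d$ colors has the following property. For every fixed $\epsilon\le\epsilon_0$, it is NP-hard to find a $(c(\log d)/\epsilon,\ \epsilon)$-approximation for $M$-Gather, even with $z=0$.*

**Hardness of $t$-closeness.** The factor $1/\epsilon$ is also needed for a standard criterion. Let the colors be the integers $-30,\dots,30$, and let $F_S(j)$ be the fraction of $S$ with value at most $j$. Under the ordered distance of [13], a nonempty set $S$ is $t$-close if
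$$\frac1{60}\sum_{j=-30}^{29}|F_S(j)-F_X(j)|\le t .$$
Without the absolute values, the sum equals $\mathrm{mean}(X)-\mathrm{mean}(S)$. We take $t=5/12$.

Start from the same wires and tokens. Give the tokens of the three classes the values $-15$, $10$ and $6$. Along a wire that leaves a token of value $\nu$, the values alternate $-\nu,\nu,\dots,-\nu,\nu$. At the location of each of these points, add two *companions* of values $-30$ and $30$. We now have $n_0$ points, and their values sum to $q$.

Finally, add $5n_0$ *padding* points at one remote location. Give $q$ of them value 29 and the rest value 30. Then $n=6n_0\le126b\ell q$ and $\mathrm{mean}(X)=25$. Every safe set therefore has a nonnegative sum of values.

In the Yes case, take the canonical partition and keep companions with their points. Each set $S$ has sum 0 or 1, and a third of its points have value $-30$. So $F_S(j)\ge1/3\ge(n_0+q)/n\ge F_X(j)$ for $-30\le j\le29$. Its distance from $X$ is thus $(25-\mathrm{mean}(S))/60\le t$. The padding forms one more cluster, whose distance from $X$ is at most $1/6$. This clustering has radius at most 2 and no outliers.

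**Lemma 2.3.** *In the No case, a clustering whose diameters are at most $\ell$ has at least $\gamma q/62$ outliers.*

*Proof.* No cluster mixes padding with other points, so we ignore the padding. The *star* of an element consists of its token, its wires and their companions. A cluster that meets two stars has a point within $\ell$ of some triple vertex, so it lies entirely on the wires of that triple. We can therefore assign to every cluster a triple containing all elements whose stars it meets.

Suppose there are $z'$ outliers. The cluster sums are nonnegative integers with total at most $q+30z'$. So at most $q+30z'$ of them are positive.

Associate the primes $2,3,5$ with the three classes, in order. Let $a$ be an element with prime $\pi$ whose star has no outlier. The sum of its star is its token value, which is $1$ modulo $\pi$. The clusters that meet this star otherwise meet only stars of the other two classes, and all values there are divisible by $\pi$. Hence one of these clusters has a positive sum.

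The triples assigned to positive clusters thus cover all but $z'$ elements, and $q+31z'$ triples cover all elements. List these triples in any order, and let $m$ of them cover three new elements each. Those $m$ are disjoint, and $3q\le3m+2(q+31z'-m)$. So $q-62z'\le m\le(1-\gamma)q$. □

Taking $\ell=\lfloor\gamma/(8000b\epsilon)\rfloor$ gives $\epsilon n<\gamma q/62$ and a gap of $\ell/4$. If no outliers are allowed, $\ell$ may be any fixed power of $q$.

**Theorem 2.4.** *Consider $t$-closeness on 61 ordered values with $t=5/12$ and $z=0$. For some $c>0$ and every sufficiently small fixed $\epsilon$, it is NP-hard to find a $(c/\epsilon,\epsilon)$-approximation. With no outliers, ratio $n^{1-\eta}$ is NP-hard for every fixed $\eta>0$.*

### 2.2 Upper Bound

The algorithm consults $M$ only through the following problem, which involves no distances.

**Selection.** Given $Y\subseteq X$, an integer $m$, and nonnegative integer prices on the points written in unary, find a cheapest safe $m$-subset of $Y$ if there is one.

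Selection can be solved with $(n+1)^d$ membership tests, by trying each histogram with the cheapest points of each color.

We need two lemmas, which are used again in Section 3. The first is the Shapley–Folkman lemma [19].

**Lemma 2.5.** *Let $A_1,\dots,A_s\subseteq\mathbb Q^r$ be finite sets, and let each $x_j$ be given as a convex combination of $A_j$. In polynomial time we can find $x_j'\in\mathrm{conv}(A_j)$ with $\sum_jx'_j=\sum_jx_j$, such that $x'_j\in A_j$ for all but $r$ indices.*

*Proof.* The nonnegative coefficients must satisfy $r$ equations for the sum and $s$ normalizations. A basic feasible solution has at most $r+s$ nonzero coefficients. Every index has at least one, so at most $r$ indices have more than one. □

We call those indices *exceptional*.

**Lemma 2.6.** *Let $V\subseteq Y\subseteq X$. Suppose each $v\in V$ has a weight $w(v)\ge0$, and at least $Kw(v)$ points of $Y$ lie within distance $R$ of $v$. Then we can find a set of* hubs *in $V$ of total weight at most $|Y|/K$, and assign each $v\in V$ a hub $c$ with $\mathrm{dist}(v,c)\le2R$ and $w(c)\ge w(v)$.*

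*Proof.* Scan $V$ by nonincreasing weight. Assign $v$ to an earlier hub within $2R$ if there is one, and otherwise make $v$ its own hub. The balls of radius $R$ around the hubs are disjoint. □

Fix an optimal clustering, and guess its maximum diameter $D$ among the pairwise distances. Put
$$\lambda=\lceil4/\epsilon\rceil,\qquad\delta=1/\lambda,\qquad L=4\lambda+2\lambda\lceil\log_2(d+1)\rceil .$$
The algorithm keeps a set $U$, initially $X$. Let $B(v,j)$ be the set of points of $U$ within distance $jD$ of $v$. An optimal cluster is *live* if it is contained in $U$.

**(Carving Step)** While some $v\in U$ and some integer $0\le j\le L-2$ satisfy
$$|B(v,j+2)|\le(1+\delta)|B(v,j)|,$$
output a largest safe subset of $B(v,j+1)$ as a cluster, and delete $B(v,j+1)$ from $U$.

**Lemma 2.7.** *At the end of this step, the output clusters and the live clusters together contain at least $n-z-\delta n$ points. Moreover, with $w(v)=|B(v,4\lambda)|$, every $v\in U$ satisfies $|B(v,L)|\ge(d+1)w(v)$.*

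*Proof.* Consider one iteration. The live clusters that meet $B(v,j)$ lie in $B(v,j+1)$. Their union is safe, so the output is at least as large as this union. The other live clusters that meet $B(v,j+1)$ lie in $B(v,j+2)\setminus B(v,j)$. They contain at most $\delta|B(v,j)|$ points. The deleted sets are disjoint, so these losses total at most $\delta n$.

At the end, each increase of $j$ by 2 multiplies $|B(v,j)|$ by more than $1+\delta$, up to $j=L$. Since $(1+\delta)^\lambda\ge2$, the second claim follows. □

From now on $U$ is fixed. Let $N$ be the number of points in live clusters.

**(Partition Step)** For $S\subseteq U$, let $f(S)$ count the points $x\in U$ for which $B(x,2)$ meets both $S$ and $U\setminus S$. We split $U$ into *pieces* on which $f$ is small.

**Lemma 2.8.** *We can find a partition of $U$ into possibly empty pieces $P_v$, $v\in U$, with $P_v\subseteq B(v,4\lambda-2)$ and $f(P_v)\le\delta w(v)$.*

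*Proof.* We have $f(B(v,j))\le|B(v,j+2)\setminus B(v,j-2)|$. For $j=2,6,\dots,4\lambda-2$, these are $\lambda$ disjoint subsets of $B(v,4\lambda)$. So one of the balls has $f(B(v,j))\le\delta w(v)$. Start with this ball as $P_v$. These sets cover $U$.

The function $f$ is the cut function of a hypergraph, so it is symmetric and submodular. Submodularity for $S$ and $U\setminus S'$ gives
$$f(S\setminus S')+f(S'\setminus S)\le f(S)+f(S').$$
If two of our sets intersect, we can therefore remove the intersection from one of them without increasing its value of $f$. The sets still cover $U$ and their total size drops. After at most $n^2$ such steps they are disjoint. □

Call $x$ *exposed* if $B(x,1)$ is not contained in the piece of $x$. Let $E$ be the set of exposed points. The *base* of a piece $P$ is a largest safe subset of $P\setminus E$, and $\beta(P)$ is its size.

The bases do not compete for points. We describe the possible improvements over them by at most $2n$ *menus*.

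* The menu of a piece $P$ lists the safe sets $S\subseteq P$ with $\beta(P)<|S|\le\beta(P)+f(P)$. The *gain* of $S$ is $|S|-\beta(P)$.
* The menu of an exposed point $x$ lists the safe sets $S\subseteq E\cap B(x,1)$. The gain of $S$ is $|S|$.

Every menu also lists the empty set, with gain 0. For a piece, this choice means keeping the base. We say that $v$ *owns* the menus of $P_v$ and of its exposed points.

A set on a menu can be very large. The next lemma shows that its gain is small, and only the gain will be at risk in the rounding.

**Lemma 2.9.** *Every set on a menu owned by $v$ lies in $B(v,4\lambda)$ and has gain at most $\delta w(v)$. Moreover, one can choose disjoint sets, one from each menu, whose total gain $G^*$ satisfies $N-\sum_P\beta(P)\le G^*\le n$.*

*Proof.* Let $x$ be an exposed point of a piece $P$. For each $y\in B(x,1)$, the ball $B(y,2)$ contains $B(x,1)$, which meets both $P$ and its complement. So $f(P)$ counts every point of $B(x,1)$. With Lemma 2.8, this gives the first claim.

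If a live cluster meets two pieces, all its points are exposed. Choose it from the menu of one of its own points.

For a piece $P$, let $I$ be the union of the live clusters inside $P$. Then $I$ is safe. Those of its clusters that contain an exposed point have at most $f(P)$ points in total, by the first paragraph. The others form a safe subset of $P\setminus E$. Hence $|I|\le\beta(P)+f(P)$. Choose $I$ if $|I|>\beta(P)$.

Choose the empty set from all other menus. Each piece gains at least $|I|-\beta(P)$, which gives the lower bound on $G^*$. The upper bound holds because the chosen sets are disjoint. □

**(Fractional Step)** A *fractional choice* is a probability distribution on each menu. The *load* of a point is the expected number of chosen sets that contain it. The menus may be exponentially long, so we use the standard subgradient method.

**Lemma 2.10.** *With $\mathrm{poly}(n,\lambda)$ calls to Selection, we can find a fractional choice of polynomial support with all loads at most 1 and expected gain at least $G^*-2\delta n$.*

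*Proof.* Let $Q=2\lambda n^2$ and $T=12\lambda^3n^4$. Start with prices $p=0$ and run $T$ rounds. In each round, pick from every menu a set that maximizes $Q\cdot\mathrm{gain}(S)-p(S)$. This takes one call to Selection per size. Let $G$ be the total gain and $a$ the load vector of the round. Replace each $p_x$ by $\max(0,p_x+a_x-1)$. Prices remain integers of size at most $2nT$.

Comparing with the choice in Lemma 2.9 gives $QG-p\cdot a\ge QG^*-p\cdot\mathbf1$. So $\|p\|^2$ grows in one round by at most
$$2p\cdot(a-\mathbf1)+\|a-\mathbf1\|^2\le2Q(G-G^*)+4n^3 .$$
Let $\bar G$ and $\bar a$ be the averages over the rounds. The final prices satisfy
$$0\le\|p\|^2\le T\big(2Q(\bar G-G^*)+4n^3\big).$$
Hence $\bar G\ge G^*-\delta n$. Since $\bar G\le2n^2$, we also get $\|p\|^2\le12\lambda n^4T=(\delta T)^2$. The update rule gives $p_x\ge T(\bar a_x-1)$, so $\bar a_x\le1+\delta$.

Average the rounds, scale by $1/(1+\delta)$, and give the remaining probability to the empty sets. As $G^*\le n$, the gain is at least $G^*-2\delta n$. □

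**(Assignment Step)** Apply Lemma 2.6 with $V=Y=U$, $R=LD$ and $K=d+1$, which Lemma 2.7 permits. Give each menu to the hub of its owner.

At each hub $c$, represent a set $S$ by the vector $(h(S\cap E),\mathrm{gain}(S))\in\mathbb N^{d+1}$. Apply Lemma 2.5 to the expected vectors of the menus of $c$. This selects one set from each menu that is not exceptional. Select the empty set from the exceptional menus.

The selected sets may overlap in $E$, so we keep only the histograms of their exposed parts. Let $h_c$ be the sum of $h(S\cap E)$ over the sets selected at $c$. By a flow computation, find disjoint sets $E_c\subseteq E\cap B(c,3L)$ with $h(E_c)=h_c$.

Output one cluster per hub $c$. It contains $E_c$. For each piece whose menu belongs to $c$, it also contains $S\setminus E$ if a nonempty $S$ was selected for that piece, and the base otherwise.

**Lemma 2.11.** *The sets $E_c$ exist. The clusters are disjoint and safe, have radius at most $3LD$, and cover at least $N-3\delta n$ points.*

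*Proof.* Send each exposed point $x$ to hub $c$ in the amount of load that the menus of $c$ place on $x$. Each point sends at most one unit, and only to hubs within distance $(2L+4\lambda)D\le3LD$. All the vectors are nonnegative, so emptying the exceptional menus can only lower their sum. Thus $c$ receives at least $h_c$ in every color. Integrality of flows gives the sets $E_c$.

The histogram of the cluster at $c$ is the sum of the histograms of its selected sets and its retained bases. It therefore lies in $M$. The clusters are disjoint because the sets $E_c$ and the sets $P\setminus E$ are. The cluster at $c$ lies in $B(c,3L)$.

The number of covered points is $\sum_P\beta(P)$ plus the selected gain. By Lemma 2.9, the exceptional menus at $c$ lose gain at most $(d+1)\delta w(c)$. By Lemma 2.6, this sums to at most $\delta n$. Lemmas 2.9 and 2.10 complete the count. □

With Lemma 2.7, at most $z+4\delta n\le z+\epsilon n$ points are left out. The radius is at most $3LD$, and $D$ is at most twice the optimal radius. We try every $D$ and return the best output that has at most $z+\epsilon n$ outliers.

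**Theorem 2.12.** *For every mergeable criterion on $d$ colors, $M$-Gather has a deterministic $(O(\log(2d)/\epsilon),\ \epsilon)$-approximation algorithm. It uses polynomial time and $\mathrm{poly}(n,1/\epsilon)$ calls to Selection. In particular, it runs in time $n^{O(d)}\,\mathrm{poly}(1/\epsilon)$.*

### 2.3 Many Sensitive Values

Suppose that a nonzero histogram $h$ is in $M$ exactly when $|h|\ge r$ and
$$\sum_{i=1}^d g_i\big(h_i,\ h_1+\dots+h_i,\ |h|\big)\le0 ,$$
where partial sums can be compared in polynomial time. Then Selection is a polynomial dynamic program. Fix $|h|=m$ and process the colors in order, always taking the cheapest $h_i$ points of color $i$. For each number of points taken and each total price, store the smallest partial sum.

Entropy $l$-diversity has this form with $g_i=h_i\ln(lh_i/m)$, which is 0 when $h_i=0$. Its partial sums are compared exactly by comparing products of rationals. For $t$-closeness, the equal distance is a multiple of $\sum_i|h_i/m-h_i(X)/n|$, and the ordered distance is a multiple of the analogous sum over prefixes. For frequency ranges, $g_i$ is 0 or 1 according to whether $h_i/m$ lies in its range or not.

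**Corollary 2.13.** *The algorithm of Theorem 2.12 runs in time polynomial in the input size and $1/\epsilon$ for entropy $l$-diversity, for $t$-closeness under the equal or ordered distance, and for frequency ranges. The parameters may be any rationals, and each criterion may be combined with a minimum cluster size.*

### 2.4 Combining $M$-Gather with $k$-Center

Suppose some clustering has at most $k$ clusters, at most $z$ outliers and radius $R$. The algorithm of Charikar et al. [7] finds, in polynomial time, $k$ balls of radius at most $3R$ that cover all but $z$ points. Run it alongside Theorem 2.12. Assign each of our clusters to a ball that it meets, and merge the clusters assigned to the same ball. The clusters that meet no ball contain at most $z$ points, and we discard them.

**Theorem 2.14.** *In this setting, within the time of Theorem 2.12, we can find a clustering with at most $k$ clusters, at most $2z+\epsilon n$ outliers, and radius $O(\log(2d)/\epsilon)\cdot R$.*

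## 3. $M$-CELLULAR CLUSTERING

When each cluster is published with its own radius, that radius bounds the distortion of each of its records. The cellular cost of [1] adds up these bounds.

**Definition 3.1.** *The $M$-Cellular Clustering problem is to find a clustering with at most $z$ outliers that minimizes $\sum_C|C|\,\mathrm{rad}(C)$. A $(\rho,\epsilon)$-approximation is defined as before.*

**Comparison with prior clustering work.** Dai, Makarychev and Vakilian [8] approximate $k$-median within $O(\log k)$ in time $n^{O(d)}$, for an arbitrary set of allowed histograms and without outliers. They embed the metric in a random tree [10] and run a dynamic program over histograms. We use a dynamic program of the same kind. To remove the dependence on $k$ and $n$, we leave the quickly growing regions uncut and handle them by a linear program.

Fix an optimal clustering and let $\Gamma=\sum_C|C|\,\mathrm{diam}(C)$, which is at most twice its cost. If $\Gamma=0$, Theorem 2.12 gives cost zero. Otherwise guess $\hat\Gamma\in[\Gamma,2\Gamma]$ among the values $2^j\mathrm{dist}(x,y)$ with $0\le j\le\lceil\log_2n\rceil$. Put
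$$J=\lceil\log_6(8/\epsilon)\rceil,\quad K=\lceil4(d+2)(J+1)/\epsilon\rceil,\quad\kappa=1+\ln K,\quad\Delta_i=6^i\kappa\hat\Gamma/n .$$
Write $B_Y(v,R)$ for the points of $Y$ within distance $R$ of $v$. The algorithm has three steps.

**1. Building a Hierarchy.** We apply the random partition of Calinescu, Karloff and Rabani [5], with centers only where growth is slow.

**Lemma 3.1.** *Given $Y\subseteq X$ and $\Delta>0$, we can randomly partition $Y$ into* compact *parts and at most one* expanding *part, so that:*

*(a) compact parts have diameter at most $6\Delta$;*

*(b) every $v$ in the expanding part has $|B_Y(v,8\Delta)|>K|B_Y(v,\Delta)|$;*

*(c) each $C\subseteq Y$ is split with probability at most $\kappa\,\mathrm{diam}(C)/\Delta$.*

*Proof.* Call $v$ *slow* if it fails the inequality in (b). As centers, take a maximal set of slow points with pairwise distances greater than $2\Delta$. Order the centers at random, and draw $R$ uniformly from $[2\Delta,3\Delta]$. Each point joins the first center within distance $R$. The points with no such center form the expanding part. Every slow point has a center, so (a) and (b) hold.

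For (c), we may assume $\mathrm{diam}(C)\le\Delta$. The centers within $3\Delta$ of $C$ are within $7\Delta$ of each other. Their balls of radius $\Delta$ are disjoint, and all lie within $8\Delta$ of the center whose ball has the fewest points. That center is slow, so there are at most $K$ such centers.

Sort them by distance to $C$. The set $C$ is split only if the first center whose ball meets $C$ fails to cover it. For this to happen with the $j$-th center, it must precede the $j-1$ closer ones, and $R$ must lie in an interval of length at most $\mathrm{diam}(C)$. The probability is at most $\mathrm{diam}(C)/(j\Delta)$. Sum over $j\le K$. □

Build a tree whose root is $X$, at level $J+1$. For $i=J,\dots,0$, partition each node of level $i+1$ with $\Delta=\Delta_i$ to obtain its children. Finally, split the nodes of level 0 into singletons, which count as compact nodes of level $-1$.

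A *structured solution* is a clustering in which each cluster $C$ is assigned to a node that contains it, at a level $i\in\{0,\dots,J\}$ with $\mathrm{diam}(C)\le\Delta_i$. The *charge* of $C$ is $|C|\Delta_i$.

**Lemma 3.2.** *With probability at least $1/2$, some structured solution covers at least $n-z-\epsilon n/2$ points and has total charge at most $4(6J+2)\kappa\Gamma$.*

*Proof.* Say that $C$ *fits* level $i$ if it lies in one node of that level and $\mathrm{diam}(C)\le\Delta_i$. Given that $C$ lies in one node of level $i+1$, it fails to fit level $i$ with probability at most $\kappa\,\mathrm{diam}(C)/\Delta_i$.

Discard the optimal clusters that do not fit level $J$. Their expected total size is at most $\kappa\Gamma/\Delta_J\le\epsilon n/8$. Assign every other optimal cluster to the lowest level $i\ge0$ that it fits. For $i\ge1$, this level is $i$ with probability at most $\kappa\,\mathrm{diam}(C)/\Delta_{i-1}$. So the expected charge is at most $n\Delta_0+6J\kappa\Gamma\le(6J+2)\kappa\Gamma$. Apply Markov's inequality to both quantities. □

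**2. Placing Hubs.** Let $Z$ be an expanding node of level $i$ with parent $Y$. Apply Lemma 2.6 with $V=Z$, $w(v)=|B_Y(v,\Delta_i)|$ and $R=8\Delta_i$. The resulting hubs have level $i$, and hubs of different nodes are treated as distinct. By taking the hub of any one point of a set, we obtain:

$(\ast)$ Every nonempty $S\subseteq Z$ of diameter at most $\Delta_i$ has a hub $c$ of $Z$ with $|S|\le w(c)$ and $S\subseteq B_Y(c,17\Delta_i)$.

For a node $Y$, let $\mathrm{loss}(Y)$ be $2(d+2)$ times the total weight of the hubs in its subtree. Each node has at most one expanding child, so the hubs of one level weigh at most $n/K$. Hence
$$\mathrm{loss}(X)\le2(d+2)(J+1)n/K\le\epsilon n/2 .$$

**3. Computing Tables.** Consider a structured solution that uses only the subtree of $Y$. Its *signature* is $(u,m,g)$, where $u$ is the histogram of the uncovered points of $Y$, $m$ is the number of covered points, and $g$ is the charge.

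A triple is *in range* if $0\le u\le h(Y)$ and $0\le m\le|Y|$ are integral, and $g$ is a multiple of $\Delta_0$ in $[0,n\Delta_J]$. There are $n^{O(d)}/\epsilon$ such triples.

**Lemma 3.3.** *In time $n^{O(d)}\,\mathrm{poly}(1/\epsilon)$ we can compute, for every node $Y$, a set $\mathcal T(Y)$ of triples in range that contains all signatures at $Y$. Each $(u,m,g)\in\mathcal T(Y)$ comes with a clustering within $Y$ that leaves at least $u$ uncovered in every color, covers at least $m-\mathrm{loss}(Y)$ points, and costs at most $51g$.*

*Proof.* We work upward from the singletons, where the only triple is $(h(Y),0,0)$.

*Compact nodes and the root.* Combine the children one at a time to find all sums $(u,m,g)$ in range of one triple from each child. For the root, these sums form the table. For a compact node of level $i$, take all triples
$$(u-a,\ m+|a|,\ g+|a|\Delta_i)$$
in range, where $a\in M$ and $a\le u$. Each is realized by adding one cluster of uncovered points with histogram $a$, whose radius is at most $6\Delta_i$. Every signature appears, because the union of the clusters assigned to the node is safe.

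*Expanding nodes.* Let $Z$ have level $i$. Follow expanding children to obtain a maximal chain $Z=Z_i\supseteq Z_{i-1}\supseteq\cdots$. The compact children of the chain's nodes partition $Z$, and we call them *blocks*. A block that is a child of $Z_j$ has diameter at most $\Delta_j$. Attach it to a hub of $Z_j$ using $(\ast)$.

Put a triple $(u,m,g)$ in range into $\mathcal T(Z)$ if the following linear program is feasible.

* Each block $P$ chooses a vector in $\mathrm{conv}\,\mathcal T(P)$. Its first component is a *supply* at the hub of $P$.
* Each hub $c$ of $Z_j$ has $n$ *slots*. Each slot chooses a vector in the convex hull of $\{(a,|a|,|a|\Delta_j):a\in M,\ |a|\le w(c)\}$. Its first component is a *demand* at $c$.
* A sink has demand $u$.
* In each color, a fractional transportation meets all demands without exceeding the supplies. Supply at $c$ may go to the sink. It may also go to a hub $c'$ of level $j$ if the level of $c$ is at most $j$ and $\mathrm{dist}(c,c')\le34\Delta_j$.
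* Over all blocks and slots, the second components sum to at least $m$, and the third components sum to at most $g$.

Every signature is feasible. Each block takes the signature of the clusters assigned within its subtree. A cluster assigned to $Z_j$ fills a slot of the hub $c'$ given by $(\ast)$. Each of its points lies in a block whose hub $c$ has level at most $j$. The point is within $17\Delta_j$ of both hubs, so it may be sent from $c$ to $c'$. Uncovered points go to the sink.

Conversely, take a feasible solution. At each hub, apply Lemma 2.5 in dimension $d+2$, once to its blocks and once to its slots. Leave each exceptional block $P$ entirely unclustered, so that it supplies $h(P)$. Set each exceptional slot to zero. Supplies do not decrease, and neither demands nor the total charge increase. The sum of the second components drops by at most $2(d+2)w(c)$ at hub $c$.

All supplies and demands are now integers, so there is an integral transportation that meets the demands exactly. Use the stored clusterings in the other blocks, and carry out the transportation with uncovered points. The points sent to a hub of level $j$ form a safe set, since their histogram is a sum of members of $M$. They lie within $17\Delta_j+34\Delta_j=51\Delta_j$ of that hub. The points sent to the sink stay uncovered. The losses at the hubs and inside the blocks add up to at most $\mathrm{loss}(Z)$. □

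From the table of the root, take a triple of least charge among those with $m\ge n-z-\epsilon n/2$. Its clustering has at most $z+\epsilon n$ outliers. For the correct guess, Lemma 3.2 shows that with probability at least $1/2$ such a triple exists and the cost is $O(J\kappa\Gamma)$. We keep the cheapest result over all guesses.

**Theorem 3.4.** *For every mergeable criterion on $d$ colors, a randomized algorithm running in time $n^{O(d)}\,\mathrm{poly}(1/\epsilon)$ finds an $(O(\log(2/\epsilon)\log(2d/\epsilon)),\ \epsilon)$-approximation for $M$-Cellular Clustering with probability at least $1/2$.*

For a lower bound, take the instance of Lemma 2.1 with $\ell=1$, so that $n\le7bq$. A Yes instance costs at most $2n$. Let $\epsilon\le\gamma/(14b)$, so that $\epsilon n\le\gamma q/2$. In a No instance, apply the lemma after deleting all clusters of diameter greater than $3s$. It shows that those clusters contain at least $\gamma q/2$ points. The cost is therefore $\Omega(sn)$, where $s=\Omega(\log d)$.

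**Theorem 3.5.** *There are constants $c,\epsilon_0,d_0>0$ such that, for every $d\ge d_0$ and $\epsilon\le\epsilon_0$, it is NP-hard to find a $(c\log d,\ \epsilon)$-approximation for $M$-Cellular Clustering under the criterion of Theorem 2.2.*

## 4. CONCLUSIONS

Clustering can enforce any mergeable privacy criterion exactly, with an approximation ratio independent of the size of the table, if an extra $\epsilon$ fraction of the records may be withheld. For the maximum radius, the best polynomial-time ratio over this class is $\Theta((\log d)/\epsilon)$ for large fixed $d$ and small fixed $\epsilon$, unless P = NP. For the cellular cost, we determined the dependence on $d$ and bounded the dependence on $1/\epsilon$ by a polylogarithm. We do not know whether the cellular ratio must grow with $1/\epsilon$ at all. Our $\log d$ lower bounds use a criterion built for the purpose, and it remains open whether entropy $l$-diversity or $t$-closeness requires this factor.
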